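# A Telescoping Convergence Proof for the Nested Event Tree Branch-and-Bound Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main convergence theorem of Lunday, Sherali, and Glickman (2010) for nested event tree optimization. The theorem concerns their convex-relaxation branch-and-bound algorithm with zero tolerance, under the model's standing assumptions of closed convex side constraints and a feasible zero allocation. It states that the algorithm either stops at a global optimum or produces, along every infinite branch, relaxation solutions whose accumulation points are all globally optimal. Our proof rests on one inequality: each split reduces the sum of the side lengths of the box by at least a fixed multiple of the largest constraint violation. The violations along a branch are therefore summable. For a positive tolerance, the same inequality bounds the depth of the tree, provided that the algorithm's candidate solutions satisfy the side constraints. An example shows that termination can fail without this proviso.

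*Key words:* event trees; branch and bound; outer approximation; global optimization; convergence

## 1. Introduction

The nested event tree optimization (NETO) model of Lunday et al. (2010) allocates limited resources so as to minimize the expected loss from a terrorist attack. The problem is nonconvex, and their Algorithm A1 solves it by enclosing logarithms between chords and tangents within a branch-and-bound scheme. Their main theorem, Proposition 1, establishes the convergence of this algorithm. The difficulty is that a box is split at the relaxation solution, which may lie arbitrarily close to its boundary, so the boxes along a branch need not shrink to a point.

Splitting at the relaxation solution in the coordinate of largest error goes back to Falk and Soland (1969), and Soland (1971) extended their method to nonconvex constraints. Tuy (2016) gives a general treatment of such rectangular subdivisions, and Hübner et al. (2025) study a recent algorithm of this family. Sherali and Tuncbilek (1992) and Sherali and Wang (2001) use related splits for polynomial and factorable programs, and Sherali et al. (2008) use them for event trees. The standard convergence argument, which Lunday et al. follow, has five parts:

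1. Extract a subsequence on which both the solutions and the boxes converge.
2. Find a coordinate that is split infinitely often along it.
3. Show that the split points tend to an endpoint of the limiting interval.
4. Pass the exactness of the relaxation at endpoints to the limit, although the relaxation varies and the interval may collapse.
5. Transfer the conclusion to the other coordinates through the branching rule.

The closest work to ours is that of Udell and Boyd (2014) on sums of sigmoidal functions. They bound the number of subproblems needed for a given accuracy by using the fact that a large envelope error keeps the split point away from the ends of its interval. We borrow this idea and apply it to a single potential, the sum of the side lengths. Potential arguments are standard, as is the bookkeeping for least-lower-bound node selection that we use. We have not found this particular combination in the literature.

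This paper makes two contributions. First, we prove the theorem in full, replacing the five parts above by one inequality between a node and its child. The proof needs no limiting box, no recurrent coordinate, and no accuracy threshold or count of boxes, and it invokes no subdivision theorem. It also yields more than the original, namely that the violations are summable along the whole branch. Second, we derive an explicit depth bound for positive tolerances when the candidate solutions satisfy the side constraints, and we show that this hypothesis cannot simply be dropped.

We state the model in §2. In §3, we describe the algorithm and give the proofs. Section 4 treats alternative branching rules and range reduction, and §5 concludes.

## 2. Model Formulation

We write the model of Lunday et al. (2010, Equations (1)–(13)) in condensed notation.

- $K$ is the finite index set of the capability, intent, and outcome probabilities $p_k$.
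- $\Pi$ is the finite set of capability–target–outcome paths. Path $\pi$ has a loss $C_\pi$ and involves three probabilities, indexed by $K_\pi\subseteq K$.
- $X$ is the polytope of allocations $(x,y)$ satisfying the resource, budget, and nonnegativity constraints.
- $g_k(x)$ and $\theta_\pi(y)$ are the affine functions giving the logit of $p_k$ and the logarithm of $C_\pi$.
- $\Omega^0=\prod_{k\in K}[l_k^0,u_k^0]\subset(0,1)^K$ is the box of probability bounds.
- $P$ is the set defined by the side constraints on $p$.

The problem is

$$
\textbf{(NETO):}\quad \min\ R(p,C)\equiv\sum_{\pi\in\Pi}C_\pi\prod_{k\in K_\pi}p_k \tag{1}
$$

subject to

$$(x,y)\in X,\qquad p\in\Omega^0\cap P, \tag{2}$$

$$\ln p_k-\ln(1-p_k)=g_k(x)\quad\forall k\in K, \tag{3}$$

$$C_\pi=\exp\theta_\pi(y)\quad\forall \pi\in\Pi. \tag{4}$$

We retain the standing assumptions of that paper. The zero allocation gives a feasible solution, and $P$ is closed and convex, as is implicit in its use of linearly constrained relaxations. Let $\nu$ denote the optimal value. Fix $m>0$ such that $\Omega^0\subseteq[m,1-m]^K$.

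## 3. Algorithmic Development

Sections 3.1 and 3.2 restate the relaxation and the algorithm of Lunday et al. (2010, §3.1). The proof is in §3.3.

### 3.1. Convex Outer Approximation

Consider a box $\Omega=\prod_k[l_k,u_k]\subseteq\Omega^0$. Introduce variables $q_{1k}$ and $q_{2k}$ to stand for $\ln p_k$ and $\ln(1-p_k)$. Each index $k$ then gives two *pairs* $(\sigma,\tau)$:

- $(p_k,q_{1k})$, with range $[\sigma^l,\sigma^u]=[l_k,u_k]$;
- $(1-p_k,q_{2k})$, with range $[\sigma^l,\sigma^u]=[1-u_k,1-l_k]$.

The *violation* of a pair is $|\tau-\ln\sigma|$. Let $\operatorname{ch}$ be the chord of the logarithm over $[\sigma^l,\sigma^u]$, understood as the tangent if $\sigma^l=\sigma^u$. The identity $\tau=\ln\sigma$ is relaxed to

$$
\operatorname{ch}(\sigma)\le\tau\le\ln\sigma_t+\frac{\sigma-\sigma_t}{\sigma_t},
\qquad \sigma_t=\sigma^l\left(\frac{\sigma^u}{\sigma^l}\right)^{t/3},\quad t=0,1,2,3. \tag{5}
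$$

The tangents thus include those at both endpoints. The node relaxation is

$$
\textbf{CP}(\Omega):\quad \min\ F(q,C)\equiv\sum_{\pi\in\Pi}C_\pi\exp\Big(\sum_{k\in K_\pi}q_{1k}\Big) \tag{6}
$$

subject to (4), to (5) for every pair, and to

$$(x,y)\in X,\qquad p\in\Omega\cap P,\qquad q_{1k}-q_{2k}=g_k(x)\quad\forall k\in K. \tag{7}$$

Substituting (4) into (6) gives the convex program of Lunday et al. with their auxiliary variables $\theta$ and $z$ eliminated. Their explicit bounds on $q$ and $z$ are redundant, because (5) implies $\ln\sigma^l\le\tau\le\ln\sigma^u$.

A solution of $\mathrm{CP}(\Omega)$ determines a *candidate* $(x,y,\hat p,C)$, where $\hat p$ solves (3):

$$\hat p_k=\frac{\exp q_{1k}}{\exp q_{1k}+\exp q_{2k}}. \tag{8}$$

The bounds on $\tau$ place $q_{1k}-q_{2k}$ between the logits of $l_k$ and $u_k$, so $\hat p\in\Omega$. Hence the candidate is feasible to NETO exactly when $\hat p\in P$. As in the original definition of the upper bound, only such candidates are used.

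### 3.2. Branch-and-Bound Algorithm A1

Node $a$ has a box $\Omega^a$ and a bound $LB_a$, the optimal value of $\mathrm{CP}(\Omega^a)$. If this program is infeasible, then $LB_a=+\infty$. Otherwise, let $(x^a,y^a,p^a,q^a,C^a)$ be any optimal solution, and let $V_a$ be the largest violation among its pairs. The incumbent value is $\nu^*$, and the tolerance is $\epsilon\in[0,1)$.

**Step 0. Initialization.** Take the zero allocation as the incumbent. Create an active root with box $\Omega^0$, and go to Step 2.

**Step 1. Node Selection and Branching.** Choose an active node $a$ with the least bound, and a pair with violation $V_a$. If this pair has index $k$, split the $k$th interval of $\Omega^a$ at $p_k^a$. The two children replace $a$ as active nodes.

**Step 2. Bounding.** Solve the relaxation at each new node. If its candidate has $\hat p\in P$ and a value below $\nu^*$, make it the incumbent.

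**Step 3. Fathoming and Termination.** Fathom every active node with $LB_a\ge(1-\epsilon)\nu^*$. Stop if no active node remains, and otherwise go to Step 1.

### 3.3. Convergence

For a box $\Omega$, define $W(\Omega)=\sum_{k\in K}(u_k-l_k)$.

**PROPOSITION 1.** *Under the assumptions of §2, run Algorithm A1 with $\epsilon=0$. Either it stops after finitely many stages with an incumbent that is optimal for NETO, or it generates infinitely many stages. In the latter case, along any infinite branch $a_0,a_1,\dots$ of the tree, every accumulation point of $(x^{a_j},y^{a_j},p^{a_j},C^{a_j})$ solves NETO. Moreover,*

$$\sum_{j\ge0}V_{a_j}\le W(\Omega^0)/m. \tag{9}$$

**PROOF.** At the end of each stage, the boxes of the leaves cover $\Omega^0$. Any feasible solution to NETO, completed with exact logarithms $q$, is feasible with the same value to the relaxation of a leaf containing its $p$. So some leaf has a bound of at most $\nu$. Since $\nu^*$ never increases, fathomed leaves have bounds of at least $(1-\epsilon)\nu^*$, while active leaves have smaller bounds. Therefore,

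$$LB_a\le\nu\ \text{ for every branched node } a,\qquad (1-\epsilon)\nu^*\le\nu\ \text{ at termination}. \tag{10}$$

With $\epsilon=0$, this settles the finite case.

Now let $b$ be a child of $a$, and let $(\sigma,\tau)$ be the pair chosen at $a$. Passing from $a$ to $b$ moves one endpoint $\bar\sigma$ of its range to $\sigma$, so $W$ decreases by $|\sigma-\bar\sigma|$. By (5) and concavity, both $\tau$ and $\ln\sigma$ lie between the chord and the tangent at $\bar\sigma$. These two lines meet at $\bar\sigma$ and have slopes in $(0,1/m]$. Hence

$$m\,V_a=m\,|\tau-\ln\sigma|\le|\sigma-\bar\sigma|=W(\Omega^a)-W(\Omega^b). \tag{11}$$

Summing (11) along the branch gives (9), and in particular $V_{a_j}\to0$.

Finally, let $(x^*,y^*,p^*,C^*)$ be an accumulation point. Along a sequence of nodes converging to it, $V_{a_j}\to0$ forces $q_{1k}\to\ln p_k^*$ and $q_{2k}\to\ln(1-p_k^*)$ for every $k$. Taking limits in (4) and (7) shows that the point is feasible to NETO. Taking limits in (6) and using (10) gives $R(p^*,C^*)=\lim LB_{a_j}\le\nu$. The point is therefore optimal. $\square$

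**COROLLARY 1.** *Under the assumptions of §2, let $0<\epsilon<1$, and suppose that every candidate generated has $\hat p\in P$, as happens when there are no side constraints. Then no node has depth greater than $3W(\Omega^0)/(m\epsilon)$, and Algorithm A1 stops with a feasible incumbent satisfying $(1-\epsilon)\nu^*\le\nu$.*

**PROOF.** The derivations of (10) and (11) hold for every $\epsilon\in[0,1)$. At node $a$, the denominator in (8) is at least $e^{-V_a}(p_k^a+1-p_k^a)=e^{-V_a}$. Thus $\hat p_k^a\le\exp(q_{1k}^a+V_a)$. Each path involves three probabilities, so

$$R(\hat p^a,C^a)\le e^{3V_a}F(q^a,C^a). \tag{12}$$

If $a$ is branched, then it survived Step 3 after its candidate was considered. Hence

$$0<LB_a<(1-\epsilon)\nu^*\le(1-\epsilon)R(\hat p^a,C^a)\le e^{3V_a-\epsilon}LB_a,$$

which gives $V_a>\epsilon/3$. By (11), each step down the tree lowers $W$ by more than $m\epsilon/3$. This proves the depth bound. A binary tree of bounded depth is finite, so the algorithm stops, and (10) completes the proof. $\square$

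**REMARK 1.** Lunday et al. state their Corollary 1, on finite termination for $\epsilon>0$, without a hypothesis on the candidates. Some such hypothesis is needed there, although Proposition 1 needs none. The underlying difficulty with upper bounds is known in spatial branch and bound (Kirst et al. 2015, Kirst and Füllner 2025).

For an example in the present model, take a single path with probabilities $p_1,p_2,p_3$. Add two capabilities that apply to no target, with probabilities $p_4,p_5$. Let

$$\Omega^0=[\tfrac14,\tfrac12]^5,\qquad P=\{p:p_4=p_5\},\qquad X=[0,2]^2\times[0,1],$$

$$g_1=g_2=g_3=0,\qquad g_4=-x_1,\qquad g_5=-x_2,\qquad C=e^{-y}.$$

The initial incumbent has value $1/8$. Consider a node that differs from the root at most in that $p_4$ ranges over $[l,u]$, with $l<u$. Its relaxation forces $q_{1k}=\ln\frac12$ for $k\le3$, so its objective is $e^{-y}/8$. One optimal solution has

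- $y=1$, $p_1=p_2=p_3=\frac12$, and $p_4=p_5=(l+u)/2$;
- $q_{14}$ on its chord, and all other logarithms exact;
- $x_1,x_2\in[0,\ln3]$ determined by (7).

Its candidate has $\hat p_4<\hat p_5$ and is rejected. Branching then splits $p_4$ and produces two nodes of the same kind. If the solver always returns these solutions, then $\nu^*$ stays at $1/8$ and every bound equals $1/(8e)$. For $\epsilon<1-1/e$, the algorithm never stops.

## 4. Algorithmic Enhancements

Lunday et al. (2010, §4) propose three modifications:

(a) splitting the chosen interval at its midpoint;

(b) choosing the pair with the largest relative violation $|\tau-\ln\sigma|/|\ln\sigma|$;

(c) range reduction, which shrinks a node's box before its relaxation is solved, without removing any feasible solution to NETO.

**PROPOSITION 2.** *Proposition 1 and Corollary 1 hold, under their respective hypotheses, with any combination of* (a)–(c). *If* (b) *is used, then $m$ is replaced in the bounds by $\kappa m$, where $\kappa=\ln(1-m)/\ln m$.*

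**PROOF.** The proof of (11) shows that every pair satisfies $m|\tau-\ln\sigma|\le|\sigma-\bar\sigma|$ for either endpoint $\bar\sigma$ of its range. Under (a), take the nearer endpoint. Its distance from $\sigma$ is at most half the length of the range, and this half-length is the decrease in $W$.

Under (b), all the denominators $|\ln\sigma|$ lie in $[-\ln(1-m),-\ln m]$. The chosen pair therefore has violation at least $\kappa V_a$.

Under (c), the decrease in $W$ can only be larger, and the leaves still cover all feasible solutions.

Thus (10) persists, as does the inequality $mV_a\le W(\Omega^a)-W(\Omega^b)$, with $\kappa m$ in place of $m$ under (b). The rest of both proofs is unchanged. $\square$

**REMARK 2.** Inequality (11) does not involve the objective function. It therefore also holds for Algorithm A2 of Lunday et al., which replaces $F$ by a piecewise linear underestimator. Suppose that, at each node, this underestimator is at least $(1-\epsilon')F$ on the feasible set of the relaxation, where $0\le\epsilon'<\epsilon<1$. Suppose also that all candidates have $\hat p\in P$, and run A2 with tolerance $\epsilon$. By (12), every branched node satisfies

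$$3V_a>\ln\frac{1-\epsilon'}{1-\epsilon}\ge\epsilon-\epsilon'.$$

Hence A2 stops with $(1-\epsilon)\nu^*\le\nu$ and has depth at most $3W(\Omega^0)/(m(\epsilon-\epsilon'))$. This is a variant of their Proposition 2, which uses the tolerance $\epsilon-\epsilon'$ instead.

## 5. Discussion and Recommendations

The convergence of Algorithm A1 comes down to (11): a split removes length from the box at least in proportion to the violation that prompted it, and only a finite amount of length is available. The argument uses only the chord and the two endpoint tangents, so the interior tangents can be changed freely.

The depth bound of Corollary 1 is a worst-case guarantee, and the resulting bound on the number of nodes is exponential. For models with side constraints, Remark 1 suggests supplementing the candidate (8) with an upper-bounding procedure that is known to converge.

## References

Falk, J. E., R. M. Soland. 1969. An algorithm for separable nonconvex programming problems. *Management Sci.* **15**(9) 550–569.

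Hübner, T., A. Gupte, S. Rebennack. 2025. Spatial branch-and-bound for nonconvex separable piecewise linear optimization. *INFORMS J. Comput.*, doi:10.1287/ijoc.2024.0755.

Kirst, P., C. Füllner. 2025. On the use of restriction of the right-hand side in spatial branch-and-bound algorithms to ensure termination. *Comput. Optim. Appl.*, doi:10.1007/s10589-025-00652-5.

Kirst, P., O. Stein, P. Steuermann. 2015. Deterministic upper bounds for spatial branch-and-bound methods in global minimization with nonconvex constraints. *TOP* **23**(2) 591–616.

Lunday, B. J., H. D. Sherali, T. S. Glickman. 2010. The nested event tree model with application to combating terrorism. *INFORMS J. Comput.* **22**(4) 620–634.

Sherali, H. D., C. H. Tuncbilek. 1992. A global optimization algorithm for polynomial programming problems using a reformulation-linearization technique. *J. Global Optim.* **2**(1) 101–112.

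Sherali, H. D., H. Wang. 2001. Global optimization of nonconvex factorable programming problems. *Math. Programming* **89**(3) 459–478.

Sherali, H. D., J. Desai, T. S. Glickman. 2008. Optimal allocation of risk-reduction resources in event trees. *Management Sci.* **54**(7) 1313–1321.

Soland, R. M. 1971. An algorithm for separable nonconvex programming problems II: Nonconvex constraints. *Management Sci.* **17**(11) 759–773.

Tuy, H. 2016. *Convex Analysis and Global Optimization*, 2nd ed. Springer, Cham, Switzerland.

Udell, M., S. Boyd. 2014. Maximizing a sum of sigmoids. Working paper, Stanford University, Stanford, CA.
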